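# Bandwidth and the Round Complexity of Second-Order Optimality in Non-Convex Decentralized Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds a network needs to find a second-order stationary point when messages have $B$ bits and local computation is unrestricted. The local functions on $\mathbb R^d$ have $L_1$-Lipschitz gradients and $L_2$-Lipschitz Hessians, the initial gap is $\Delta$, the curvature tolerance is $\gamma$, and the gradient tolerance is $\gamma^2/L_2$. On paths, cycles and complete graphs of diameter $D$, we show that the answer is $\Theta\big(D\Delta L_1^{1/2}L_2^2\gamma^{-7/2}\log(d^2/B))$ for messages between the size of a vector and the size of a Hessian. For larger messages, up to nearly exponential size, it is $\Theta(D\Delta L_2^2\gamma^{-3})$. These statements assume small curvature and consensus tolerances and a dimension that is polynomially large in the other parameters. They also keep $B$ away from $d$ and $d^2$ by a polynomial in those parameters and $\log d$. The lower bounds cover all randomized protocols and already hold for two agents. In this regime, the linear dependence on $d$ in the guarantee for perturbed gradient tracking can be reduced to a logarithm, and no protocol with vector-sized messages can remove that logarithm.

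## 1 Introduction

In decentralized learning, $m$ agents on a connected graph cooperate to solve

$$\min_{x\in\mathbb R^d} f(x)=\frac1m\sum_{i=1}^m f_i(x),\tag{1}$$

where only agent $i$ knows the possibly nonconvex function $f_i$. A point with a small gradient may be a saddle, so one also asks that the Hessian have no eigenvalue below $-\gamma$.

Tziotis, Caramanis and Mokhtari [1] gave the first finite-time guarantee for this task under standard smoothness assumptions. Their Perturbed Decentralized Gradient Tracking (PDGT) method is designed to avoid transmitting Hessians. It exchanges vectors and draws perturbations from a shared seed, and its round bound contains the term $d/\gamma^6$. They ask whether the dependence on $d$ can be reduced and whether acceleration helps.

Oracle lower bounds cannot tell how far such improvements go. An agent knows its entire function. It can diagonalize its Hessian, solve nonconvex subproblems, encode messages nonlinearly, and start work on saddles that the network has not yet reached. The last option is especially relevant here. Local Hessians are Lipschitz, so they change by only $O(\gamma)$ between consecutive saddles, and most of each future Hessian is visible in advance.

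**Contributions.** Let $\mathcal N=\Delta L_2^2/\gamma^3$ and $\kappa=L_1/\gamma$. In the high-dimensional regime specified in Section 4, we prove three results.

1. With messages polynomially smaller than a Hessian, every protocol needs $\Omega(h\,\mathcal N\sqrt\kappa\,\log(d^2/B))$ rounds. Here $h$ is the largest distance between two sets that each contain a third of the nodes. The logarithm multiplies the whole rate because it must be paid at every saddle.
2. With messages of up to nearly exponential size, every protocol needs $\Omega(h\,\mathcal N)$ rounds.
3. For gradient tolerance $\gamma^2/L_2$, both bounds are attained with the diameter in place of $h$. The first needs messages slightly larger than a vector, and the second slightly larger than a Hessian.

The main result is the first. Its proof constructs a saddle that stays hard after any number of preparatory rounds with subquadratic total communication, even though only an $O(\gamma)$ part of one agent's Hessian is revealed late.

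### 1.1 Related Work

**Centralized settings.** Perturbed gradient descent has polylogarithmic dependence on $d$ [2]. Accelerated methods reach second-order stationarity with $\tilde O(\epsilon^{-7/4})$ gradients and Hessian-vector products [3]. Cubic regularization uses $O(\epsilon^{-3/2})$ Hessians [4], which is optimal [5]. Recent work proves $\Omega(\epsilon^{-7/4})$ gradient lower bounds for deterministic [6] and randomized [7] methods, as well as gradient–Hessian tradeoffs [8]. The $\epsilon^{-7/4}$ bounds have no dimension factor. For a single eigenvector problem, Simchowitz, El Alaoui and Recht [9] prove an $\Omega(\log d/\sqrt{\mathrm{gap}})$ matrix-vector lower bound. All these lower bounds count oracle queries.

**Lower bounds in decentralized settings.** The round lower bounds of [10–12] restrict the operations of the agents, and [13] treats bandwidth for stochastic gradient methods. Arjevani and Shamir [10] also give an unrestricted bound for one round and $O(d^2)$ bits, and ask for unrestricted multi-round bounds. Total bit complexity has been studied for convex problems [14]. We know of no earlier result that determines the round complexity of second-order stationarity for unrestricted protocols.

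**Techniques.** The closest construction is that of [7]. It also leaves large quadratics visible, gates only bounded terms, and discloses stages on a fixed schedule. Its stages are linear systems, analyzed through Krylov spaces. We use chains as in [5], geometric growth of information as in [9], separated groups of nodes as in [11, 12], and round elimination as in [15]. Factoring a transcript's likelihood is standard in distributed estimation [17]. Posterior replicas and negatively spiked Wishart matrices are familiar from [18, 19]. The repelling bumps in Section 10 follow the idea of navigation functions [20]. Our upper bounds adapt known Newton–Krylov methods [3, 4, 21].

## 2 Preliminaries

We use the smoothness assumptions and solution concept of [1].

**Assumption 1.** *Each $f_i$ has an $L_1$-Lipschitz gradient.*

**Assumption 2.** *Each $f_i$ has an $L_2$-Lipschitz Hessian.*

**Assumption 3.** *The average satisfies $f(0)-\inf f\le\Delta$.*

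**Definition 1.** *Vectors $\hat x_1,\dots,\hat x_m$ with mean $\bar x$ form an $(\epsilon,\gamma,\rho)$-second-order stationary point if*

$$\Big\|\frac1m\sum_i\nabla f_i(\hat x_i)\Big\|\le\epsilon,\qquad \frac1m\sum_i\nabla^2f_i(\hat x_i)\succeq-\gamma I,\qquad \frac1m\sum_i\|\hat x_i-\bar x\|\le\rho .$$

**Definition 2.** *In a protocol with bandwidth $B$, node $i$ knows $f_i$, the graph, the parameters and a shared random string. In each round it sends $B$ bits to each neighbor. Its messages and its output $\hat x_i$ are arbitrary measurable functions of what it knows. We write $T^*$ for the least number of rounds that meets Definition 1 with probability at least $2/3$ on every instance satisfying Assumptions 1–3.*

Let $m\ge2$, let $D$ be the diameter, and let $h$ be the largest distance between two disjoint sets of $\lceil m/3\rceil$ nodes. Paths, cycles and complete graphs have $h=\Theta(D)$. Define

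$$\mathcal N=\frac{\Delta L_2^2}{\gamma^3},\qquad \kappa=\frac{L_1}{\gamma},\qquad \Lambda=m\,\mathcal N\kappa\log d .$$

Logarithms are natural. The letters $c,C$ denote universal positive constants, which may change from line to line.

## 3 A Chain of Hidden Saddles

We describe the hard instance for two players, Alice and Bob, in units where $\gamma$ and $L_2$ are constants. It has $N\asymp\mathcal N$ blocks and uses an integer $q\asymp\sqrt\kappa$. For a large even integer $r$, put

$$n=qr,\qquad a=(n-r)/2,\qquad k=10^4r .$$

**One block.** Draw $v$ uniformly from the unit sphere of $\mathbb R^n$. Given $v$, draw $A,A'\in\mathbb R^{a\times n}$ and $Z\in\mathbb R^{2r\times n}$ with independent $N(0,I-vv^\top)$ rows. Independently draw a standard Gaussian $Z'\in\mathbb R^{(k-2r)\times n}$ and a Haar orthogonal $O\in\mathbb R^{k\times k}$. Set

$$G=O\begin{bmatrix}Z\\ Z'\end{bmatrix},\qquad P=O\begin{bmatrix}0&0\\0&I_{k-2r}\end{bmatrix}O^\top .\tag{2}$$

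Alice holds $A$, and Bob holds $A'$ and $G$. We call the projector $P$ the *key*. For $z=(x,y)\in\mathbb R^n\times\mathbb R^k$, let

$$Q(z)=\frac{q^2}{n}\big(\|Ax\|^2+\|A'x\|^2\big)+\Big\|\frac{Gx}{\sqrt k}-y\Big\|^2+\|(I-P)y\|^2 .\tag{3}$$

This form vanishes at $z^*=(v,Gv/\sqrt k)$, which will be the escape direction. Its norm is $O(q^2)$, but the key enters only through a term of norm one. Without the key, even $A,A',G$ together do not identify $v$. With it they do, but the players need many further messages to find $v$.

**Hiding the keys.** Draw $N$ independent blocks $(v_j,A_j,A_j',G_j,P_j)$, and call this collection $\mathcal D$. Put $\xi_j=(v_j,P_{j+1})$ for $j<N$ and $\xi_N=v_N$. Define

$$\mathcal H_0=\big((A'_j,G_j)_{j\le N},\,P_1\big),\qquad \mathcal H_j=(\mathcal H_{j-1},\xi_j),$$

and let $\mu_j(\cdot\mid\mathcal H_{j-1})$ be the conditional law of $\xi_j$.

Bob receives a labeled $K$-ary tree of depth $N$ whose root has label $\mathcal H_0$. A uniformly random root-to-leaf path, which he is not told, has labels $\xi_1,\dots,\xi_N$. Every other node at depth $j$ independently draws its label from $\mu_j$, conditioned on the labels of its own ancestors. Write $(c_u,P_u)$ for the label of node $u$ and $|u|$ for its depth. The vectors $c_u$ off the hidden path are *decoys*. Alice receives $A_1,\dots,A_N$.

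**The local functions.** Fix three smooth functions on $[0,\infty)$:

- $\psi$ is nonincreasing, equals $1$ on $[0,1/64]$, and equals $0$ on $[1/16,\infty)$.
- $\theta$ is concave and nondecreasing, with $\theta(s)=s$ for $s\le1$, $\theta(s)<s$ for $s>1$, and $\theta(s)=2$ for $s\ge3$.
- $\omega(s)=s-2\log(1+s)$.

Let $\phi_u(x)=\psi(\|x-c_u\|^2)+\psi(\|x+c_u\|^2)$ and $\nu=10^{-8}$. The players' functions are

$$F_A=\sum_{j=1}^N\frac{q^2}{n}\|A_jx_j\|^2,\tag{4}$$

$$\begin{aligned}F_B={}&\sum_{j=1}^N\Big[\frac{q^2}{n}\|A'_jx_j\|^2+\Big\|\frac{G_jx_j}{\sqrt k}-y_j\Big\|^2+\|y_j\|^2+\nu\,\omega(\|x_j\|^2)\Big]\\&-\theta(\|P_1y_1\|^2)-\sum_{j=1}^{N-1}\sum_{|u|=j}\phi_u(x_j)\,\theta(\|P_uy_{j+1}\|^2).\end{aligned}\tag{5}$$

Moving $x_j$ close to $\pm v_j$ activates the key $P_{j+1}$, which turns the origin of block $j+1$ into a strict saddle. Alice's quadratic prevents the decoys from creating stationary points.

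## 4 Theoretical Results

There are universal constants $c,C>0$ for which the following statements hold on every connected graph, provided that

$$\kappa\ge C,\qquad \mathcal N\ge C,\qquad d\ge\Lambda^C,\qquad \epsilon\le\frac{\gamma^2}{L_2},\qquad \rho\le\frac{\gamma^2}{L_1L_2}.\tag{6}$$

**Theorem 1.** *If (6) holds and $d\le B\le d^2/\Lambda^C$, then*

$$T^*\ \ge\ c\,h\,\frac{\Delta L_1^{1/2}L_2^2}{\gamma^{7/2}}\,\log\frac{d^2}{B}.$$

For $B=d^{2-\delta}$, the logarithm equals $\delta\log d$. Thus sending $d^{0.9}$ vectors per round still leaves a factor of order $\log d$. The next result covers much larger messages.

**Theorem 2.** *If (6) holds and $B\le\exp(d/\Lambda^C)$, then $T^*\ge c\,h\,\Delta L_2^2/\gamma^3$.*

Some cap on $B$ is needed, since otherwise the agents could send descriptions of their functions. Both lower bounds have matching protocols.

**Theorem 3.** *Suppose (6) holds with $\epsilon=\gamma^2/L_2$. The following bounds hold even for $\rho=0$.*

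*(a) If $d\Lambda^C\le B\le d^2/\Lambda^C$, then $T^*=O\big(D\mathcal N\sqrt\kappa\log(d^2/B)\big)$.*

*(b) If $B\ge d^2\Lambda^C$, then $T^*=O(D\mathcal N)$.*

**Corollary 1.** *Suppose $h=\Theta(D)$ and (6) holds with $\epsilon=\gamma^2/L_2$. Then*

$$T^*=\begin{cases}\Theta\Big(D\,\dfrac{\Delta L_1^{1/2}L_2^2}{\gamma^{7/2}}\log\dfrac{d^2}{B}\Big),& d\Lambda^C\le B\le d^2/\Lambda^C,\\[3mm] \Theta\Big(D\,\dfrac{\Delta L_2^2}{\gamma^{3}}\Big),& d^2\Lambda^C\le B\le e^{d/\Lambda^C}.\end{cases}$$

The $\Theta$ hides no logarithms. To compare with [1], take a path with lazy Metropolis weights, whose spectral gap $1-\sigma$ satisfies $D=\Theta((1-\sigma)^{-1/2})$. Fix $\Delta,L_1,L_2$, and let $d\Lambda^C\le B\le d^{1.9}$ with $d$ sufficiently large. The optimal rate is then

$$\Theta\big((1-\sigma)^{-1/2}\gamma^{-7/2}\log d\big).$$

## 5 Conclusion and Future Work

In high dimension and on graphs with $h=\Theta(D)$, we determined the round complexity of second-order stationarity on both sides of the Hessian threshold $B\approx d^2$. Below the threshold, bandwidth enters only through $\log(d^2/B)$. Above it, further bandwidth gains nothing until it is nearly exponential.

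Three cases are not settled here: bandwidth within a factor $\Lambda^C$ of $d^2$, dimension below $\Lambda^C$, and graphs with $h\ll D$. For $\epsilon\ll\gamma^2/L_2$ our lower bounds remain valid, but we do not claim that they are tight.

# Supplementary Material

We use standard concentration inequalities and the following facts. The symbol $\mathcal L$ denotes a probability law.

- **Singular values [23].** The singular values of a standard Gaussian $k\times r$ matrix, $k\ge r$, lie in $\sqrt k\pm(\sqrt r+s)$ with probability at least $1-2e^{-s^2/2}$.
- **Gordon's inequality [22, 23].** Let $X$ be a standard Gaussian matrix with $p$ columns and $\mathcal T$ a compact set of unit vectors. Then $\mathbb E\min_{\|x\|=1}\max_{u\in\mathcal T}\langle u,Xx\rangle\ge\mathbb E\max_{u\in\mathcal T}\langle u,g\rangle-\sqrt p$, where $g$ is a standard Gaussian vector.
- **Donsker–Varadhan inequality.** $\mathbb E_{\mathsf P}\varphi\le\mathrm{KL}(\mathsf P\|\mathsf Q)+\log\mathbb E_{\mathsf Q}e^\varphi$.
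- **Superadditivity.** The divergence of a joint law from a product law is at least the sum of the divergences of its marginals.

## 6 From a Network to Two Players

Fix universal constants $C_1\ge1$ and $\epsilon_0\in(0,1/8]$, to be determined in Sections 7 and 10. Write $F=F_A+F_B$. Call the pair $(F_A,F_B)$ *regular* if both functions have $C_1q^2$-Lipschitz gradients and $C_1$-Lipschitz Hessians, and $F(0)-\inf F\le C_1N$. Call $z$ a *solution* if $\|\nabla F(z)\|\le\epsilon_0$ and $\nabla^2F(z)\succeq-\epsilon_0I$.

**Lemma 1.** *Assume (6). Let $q=\lfloor c_1\sqrt\kappa\rfloor$ and $N=\lfloor c_1\mathcal N\rfloor$ for a small universal $c_1>0$. A successful $T$-round protocol yields a public-coin two-player protocol with $2\lceil T/h\rceil$ alternating messages of $m^3B$ bits, Alice speaking first. On every regular pair in dimension at most $d$, Alice ends with a point within $1/8$ of a solution, with probability at least $2/3$.*

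*Proof.* Pad with unused coordinates. Choose two sets of $\lceil m/3\rceil$ nodes at distance $h$. Put $\lambda=2\gamma/\epsilon_0$ and $\ell=3C_1\lambda/L_2$. Give each node of the first set the function

$$\frac{m}{\lceil m/3\rceil}\,\lambda\ell^2F_A(x/\ell).$$

Do the same with $F_B$ on the second set, and give zero to all other nodes. Then $f(x)=\lambda\ell^2F(x/\ell)$ and Assumption 2 holds. Assumptions 1 and 3 follow from $3C_1\lambda q^2\le L_1$ and $C_1\lambda\ell^2N\le\Delta$, which hold for small $c_1$.

If the outputs satisfy Definition 1, Lipschitz continuity gives

$$\|\nabla f(\bar x)\|\le\epsilon+L_1\rho\le2\gamma^2/L_2,\qquad \nabla^2f(\bar x)\succeq-(\gamma+L_2\rho)I\succeq-2\gamma I.$$

Since $\ell\ge\gamma/L_2$, the point $\bar x/\ell$ is a solution. The mean output of Alice's nodes is within $3\rho\le\ell/8$ of $\bar x$.

The players simulate $h$ rounds at a time. Suppose both know all earlier network messages. By induction on $i$, Alice can compute the messages sent in the $i$th new round by every node at distance at least $i$ from Bob's set. She can therefore compute all messages of her own nodes for $h$ rounds, and she sends them to Bob. This takes at most $m^2hB\le m^3B$ bits. Bob does the same. Both then compute the messages of the remaining nodes, whose functions are zero. ∎

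By (6), we may assume that $q$ and $N$ exceed any fixed constant. The same will be true of $r$.

## 7 Stationary Points of the Hard Instance

We first show that (3) has a constant spectral gap. Write $x_\perp=(I-vv^\top)x$.

**Lemma 2.** *With probability at least $1-e^{-cn/q^2}$, we have $Q(z)\ge10^{-7}\|x_\perp\|^2$ for all $z$.*

*Proof.* On $v^\perp$, the matrix obtained by stacking $A,A',Z$ is standard Gaussian, with $n+r$ rows and $n-1$ columns. Let $\tau^2=(2r-1)/(n+r-2)\le2/q$ and

$$\mathcal T=\{(u_1,u_2)\in\mathbb R^{n-r}\times\mathbb R^{2r}:\ \|u_1\|^2=1-\tau^2,\ \|u_2\|=\tau\}.$$

A standard Gaussian vector in $\mathbb R^p$ has mean norm at least $\sqrt{p-1}$. Gordon's lower bound for $\mathcal T$ is therefore at least $\sqrt{n+r-2}-\sqrt{n-1}\ge r/(3\sqrt n)$.

The min–max is $1$-Lipschitz in the matrix. With the stated probability, all $x$ thus satisfy

$$\frac{\sqrt n}{6q}\|x_\perp\|\le\big(\|Ax\|^2+\|A'x\|^2\big)^{1/2}+\sqrt{2/q}\,\|Zx\|.$$

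Squaring gives

$$\|x_\perp\|^2\le\frac{72q^2}{n}\big(\|Ax\|^2+\|A'x\|^2\big)+\frac{144}{r}\|Zx\|^2.$$

Finally, $\|Zx\|=\|(I-P)Gx\|$, so $\|Zx\|^2/k\le2\|Gx/\sqrt k-y\|^2+2\|(I-P)y\|^2$. The claim follows from $k=10^4r$. ∎

Set $K=\lfloor e^{c_2n/N}\rfloor$ for a small universal $c_2>0$.

**Lemma 3.** *With probability at least $1-CNe^{-cn/q^2}$, the following hold for every $j$.*

1. *The conclusion of Lemma 2 holds in block $j$.*
2. *$\|A_j\|,\|A_j'\|,\|G_j\|\le2\sqrt n$ and $\|G_jv_j\|^2\le k$.*
3. *Distinct nodes $u,u'$ at depth $j$ satisfy $|\langle c_u,c_{u'}\rangle|\le1/2$.*
4. *Every decoy at depth $j$ satisfies $\|A_jc_u\|\ge0.55\sqrt n$.*

*Proof.* Item 2 follows from the singular value bound and from $\|G_jv_j\|^2\sim\chi^2_{k-2r}$.

After averaging over $\mathcal D$, the labels on the hidden path follow the same rule as all other labels. Given the labels above depth $j$, the vectors at depth $j$ are therefore independent. Each is uniform on the unit sphere of a subspace of dimension $n-a-2r\ge n/3$. A given pair violates item 3 with probability at most $e^{-cn}$.

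Given $v_j$, the matrix $A_j$ is independent of the tree and the path. Under item 3, $\|A_jc_u\|^2$ stochastically dominates $\frac34\chi^2_a$, and $a\ge0.49n$. So a given decoy violates item 4 with probability at most $e^{-cn}$.

Each level has at most $K^{2N}\le e^{2c_2n}$ pairs, and a union bound finishes the proof. ∎

**Lemma 4.** *On the event of Lemma 3, the pair (4)–(5) is regular. Every solution satisfies $\min_\pm\|x_j\mp v_j\|\le1/8$ for all $j$.*

*Proof. Regularity.* The quadratic terms have Hessians of norm $O(q^2)$. The functions $\psi(\|x-c\|^2)$, $\theta(\|Py\|^2)$ and $\log(1+\|x\|^2)$ have universally bounded derivatives of orders one to three.

By item 3, the bumps at one depth have disjoint supports. Each nonquadratic term involves at most two consecutive blocks. For $p=2,3$, their total $p$th derivative in a direction $w$ is thus at most

$$C\sum_j(\|w_j\|+\|w_{j+1}\|)^p\le C\|w\|^p.$$

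Also $F(0)=0$. Since $\theta(s)\le s$ and $\omega\ge-1$, we have $F\ge-N$.

*Reduction to one block.* We use induction on $j$. Suppose that $j=1$ or that the claim holds for $j-1$. Fix all other blocks at the solution and drop the index $j$. Up to a constant, the objective is

$$\Phi(z)=E(z)+\nu\,\omega(\|x\|^2)-\sum_{|u|=j}w_u\phi_u(x),\qquad w_u\in[0,2],$$

where $E(z)=Q(z)+\chi(\|Py\|^2)$ and $\chi(s)=s-\theta(s)$. The function $E$ is convex and even, and

$$E(0)=E(z^*)=0,\qquad E(z)\ge10\nu\|x_\perp\|^2,\qquad E(z)\ge\|y\|^2-2 .$$

At the solution, $\|\nabla\Phi\|\le\epsilon_0$ and $\nabla^2\Phi\succeq-\epsilon_0I$.

*Near a decoy.* Suppose $x$ is within $1/4$ of a decoy or its negative. Items 2 and 4 give $\|Ax\|\ge0.05\sqrt n$, so $E\ge q^2/400$. Convexity gives $\langle\nabla\Phi,z\rangle\ge E-C$, while $\|z\|^2\le E+4$. For large $q$ this forces $\|\nabla\Phi\|>1$, a contradiction.

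*Away from the decoys.* Since $\Phi$ is even, assume $\tau=\langle x,v\rangle\ge0$. Only the bump at $v$ can be active, and it contributes nonnegatively to $\langle\nabla\Phi,z-z^*\rangle$.

We have $\omega'(s)=(s-1)/(s+1)$ and $0\le\omega''\le2$. For $s\ge\tau^2$ we have $s-\tau\ge-1/4$, so the derivative of $s\mapsto\omega'(s)(s-\tau)$ is at least $-2$. Hence

$$\omega'(\|x\|^2)(\|x\|^2-\tau)\ge H(\tau)-2\|x_\perp\|^2,\qquad H(\tau)=\frac{\tau(\tau+1)(\tau-1)^2}{\tau^2+1}.$$

Together with convexity of $E$, this gives

$$\langle\nabla\Phi,z-z^*\rangle\ge E+2\nu H(\tau)-4\nu\|x_\perp\|^2\ge E/2+2\nu H(\tau).$$

Since $|\tau-1|\le1+H(\tau)$, we also have $\|z-z^*\|\le C(1+E+H(\tau))$. For small $\epsilon_0$ it follows that $E+H(\tau)\le C\epsilon_0$.

Consequently $x$ is within $o(1)$ of $0$ or of $v$, and $\|Py\|^2\le1+o(1)$. Here $o(1)$ tends to zero with $\epsilon_0$, uniformly in all other parameters.

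*Excluding the origin.* Suppose $\|x\|=o(1)$, and take the second derivative of $\Phi$ along $z^*$. The form $Q$ and the bumps contribute zero. The $\chi$ term contributes $o(1)$, because $\chi'$ and $\chi''$ are continuous and vanish on $[0,1]$. The $\omega$ term contributes $-2\nu+o(1)$. Since $\|z^*\|^2\le2$, this contradicts $\nabla^2\Phi\succeq-\epsilon_0I$ for a small universal $\epsilon_0$. Thus $\|x-v\|\le1/8$. ∎

## 8 Escaping One Saddle after Preprocessing

In this section $\Pi$ is a random variable with at most $e^b$ values, and $\mathsf U$ is the uniform law on the unit sphere. We first show that revealing a random subspace containing $v$ removes only a proportional share of what $\Pi$ says about $v$.

**Lemma 5.** *Let $V\subset\mathbb R^n$ be a uniformly random subspace of codimension $p$, and let $v$ be uniform on its unit sphere. Let $\Pi$ have any joint law with $(v,V)$. For every integer $M\ge2$ with $p<n-2M$,*

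$$I(v;\Pi\mid V)\ge\Big(1-\frac{p}{n-2M}\Big)I(v;\Pi)-\frac bM-M\log n .$$

*Proof.* Draw $\mathbf v=(v^1,\dots,v^M)$ conditionally independently from $\mathcal L(v\mid V,\Pi)$, and let $\Sigma$ be its Gram matrix. Let $\mathsf R$ be the law of $M$ independent uniform unit vectors in a random $V$. The chain rule and data processing give

$$\mathbb E\,\mathrm{KL}\big(\mathcal L(\mathbf v\mid\Pi)\,\|\,\mathsf R\big)\le I(V;\Pi)+M\,I(v;\Pi\mid V)\le b+M\,I(v;\Pi\mid V).\tag{7}$$

The Gram matrix of $M$ uniform unit vectors in $\mathbb R^\ell$ has density proportional to $(\det\Sigma)^{(\ell-M-1)/2}$. Both $\mathsf R$ and $\mathsf U^M$ are rotation invariant, so

$$\frac{d\mathsf R}{d\mathsf U^M}=\frac{(\det\Sigma)^{-p/2}}{\mathcal Z_p},\qquad \mathcal Z_p=\mathbb E_{\mathsf U^M}(\det\Sigma)^{-p/2}\ge1 .$$

Under $\mathsf U^M$, the determinant is a product of independent $\mathrm{Beta}(\frac{n-i}2,\frac i2)$ variables, $1\le i<M$. For $s=n-2M$ this yields

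$$\mathcal Z_s=\prod_{i=1}^{M-1}\frac{\Gamma(M-i/2)}{\Gamma(M)}\cdot\frac{\Gamma(n/2)}{\Gamma((n-i)/2)}\le\prod_{i=1}^{M-1}(n/2)^{i/2}\le n^{M^2}.$$

Put $\Psi=-\frac12\mathbb E\log\det\Sigma$ and $J=\mathbb E\,\mathrm{KL}(\mathcal L(\mathbf v\mid\Pi)\|\mathsf U^M)$. Both are finite, since (7) is finite and $(\det\Sigma)^{-(s-p)/2}$ is $\mathsf R$-integrable.

Donsker–Varadhan gives $s\Psi\le J+\log\mathcal Z_s$. The left side of (7) is therefore

$$J-p\Psi+\log\mathcal Z_p\ge(1-p/s)J-M^2\log n.$$

Each $(v^l,\Pi)$ has the law of $(v,\Pi)$, so superadditivity gives $J\ge M\,I(v;\Pi)$. Divide by $M$. ∎

We apply Lemma 5 to three inputs $X$ and the subspaces $V$ that they determine.

| Input $X$ | Subspace $V$ | Codimension |
|---|---|---|
| $A$ | $\ker A$ | $a$ |
| $(A',G,P)$ | $\ker A'\cap\ker Z$ | $a+2r$ |
| $(A,A')$ | $V_0=\ker A\cap\ker A'$ | $n-r$ |

In each case, rotation invariance shows that $v$ given $X$ is uniform on the unit sphere of $V$. Hence $I(v;\Pi\mid X)\ge I(v;\Pi\mid V)$, and Lemma 5 holds with $X$ in place of $V$.

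The next lemma controls what can be learned without the key.

**Lemma 6.** *We have $I(A;A',G)\le C\log n$. If $\Pi$ is conditionally independent of $v$ given $(A,A',G)$, then $I(v;\Pi\mid A,A')\le b/M+CM$ for every integer $M\ge2$.*

*Proof.* Condition on $(A,A')$ and identify $V_0$ with $\mathbb R^r$. Let $W\in\mathbb R^{k\times r}$ be the restriction of $G$ to $V_0$. The rest of $G$ is standard Gaussian and independent of $(v,W)$.

Given $v$, the matrix $W$ is standard Gaussian on $v^\perp$. The vector $Wv$ is independent of that part and spherically symmetric, with $\|Wv\|^2\sim\chi^2_{k-2r}$. So the posterior density of $v$ given $W$ is proportional to $\|Wv\|^{-2r}$. Draw independent replicas $\mathbf v=(v^1,\dots,v^M)$ from this posterior, with Gram matrix $\Sigma$.

*Overlap of two replicas.* Up to the rotation $O$, the matrix $W$ differs from a standard Gaussian matrix by a rank-one matrix whose squared norm is $\chi^2_{2r}$. With probability $1-Ce^{-cr}$, its singular values therefore lie in $(100\pm4)\sqrt r$. On this event, the eigenvalues $\lambda_i$ of $W^\top W$ have ratios at most $5/4$.

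Work in their eigenbasis, and let $\langle\cdot\rangle_W$ denote the posterior mean. Integration by parts along the rotation field $v_i\partial_j-v_j\partial_i$ gives

$$\langle v_i^2-v_j^2\rangle_W=2r(\lambda_j-\lambda_i)\Big\langle\frac{v_i^2v_j^2}{\|Wv\|^2}\Big\rangle_W\le\frac r2\langle v_i^2v_j^2\rangle_W .$$

Summing over $j$ gives $\langle v_i^2\rangle_W\le2/r$. Mixed second moments vanish by sign symmetry. Including the exceptional event, we obtain

$$\mathbb E\,(v^1\cdot v^2)^2\le C/r.\tag{8}$$

*Joint law of the replicas.* Let $\mathsf G$ be the standard Gaussian law on $k\times r$ matrices. Put

$$J_W=\mathrm{KL}(\mathcal L(W)\|\mathsf G),\qquad J_{\mathbf v}=\mathrm{KL}(\mathcal L(\mathbf v)\|\mathsf U^M).$$

With $\beta=2r/k$, define the $\mathsf G$-density

$$\ell_v(W)=(1-\beta)^{-k/2}\exp\Big(-\frac{\beta\|Wv\|^2}{2(1-\beta)}\Big).$$

The divergence of $\mathcal L(W\mid v)$ from $\ell_v\mathsf G$ equals $\mathrm{KL}(\chi^2_{k-2r}\,\|\,(1-\beta)\chi^2_k)$. These two gamma laws have equal means, and Stirling's formula gives the value $\frac12\log(1-\beta)+O(1)$. Thus

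$$\mathbb E\log\ell_v(W)\ge J_W+I(v;W)-C.$$

A Gaussian integral gives

$$\log\mathbb E_{\mathsf G}\prod_l\ell_{v^l}=-\frac k2\log\det\big(I+\beta(\Sigma-I)\big)\le\frac{k\beta^2}2\|\Sigma-I\|_F^2 .$$

Here we used $\operatorname{tr}(\Sigma-I)=0$ and $s-\log(1+s)\le s^2$ for $s\ge-1/2$. By (8), the right side has mean at most $CM^2$.

Now expand $\mathrm{KL}(\mathcal L(W,\mathbf v)\|\mathsf G\otimes\mathsf U^M)$ in both orders and apply Donsker–Varadhan:

$$J_W+M\,I(v;W)=J_{\mathbf v}+\mathbb E\,\mathrm{KL}(\mathcal L(W\mid\mathbf v)\|\mathsf G)\ge J_{\mathbf v}+M\big(J_W+I(v;W)\big)-CM^2 .$$

Hence $J_{\mathbf v}+(M-1)J_W\le CM^2$. Taking $M=2$ gives $J_W\le C$.

Draw the replicas independently of $\Pi$ given $W$. Each $(v^l,\Pi)$ then has the law of $(v,\Pi)$, and superadditivity gives

$$M\,I(v;\Pi)\le I(\mathbf v;\Pi)+J_{\mathbf v}\le b+CM^2.$$

This proves the second claim.

*Dependence between the inputs.* The bound on $J_W$ gives $I(G;A,A')\le C$. Moreover, $I(A;A')$ is at most the divergence of $(A,A')$ from a standard Gaussian matrix.

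By rotation invariance, this is the divergence between Wishart laws of size $n-r$ with $n-1$ and $n$ degrees of freedom. Bartlett's decomposition evaluates it as

$$\sum_{i=r}^{n-1}\mathrm{KL}(\chi_i^2\|\chi_{i+1}^2)\le\sum_{i=r}^{n-1}\frac Ci\le C\log n.$$

Finally, $I(A;A',G)\le I(A;A')+I(G;A,A')$. ∎

We can now bound the growth of information after the key arrives.

**Lemma 7.** *Consider a private-coin protocol with a fixed speaking order and two phases. In the first phase, which may have any number of messages, Alice uses $A$ and Bob uses $(A',G)$. In the second phase, which has at most $t$ messages, Bob uses $Y=(A',G,P)$. Suppose the transcript $\Pi$ has at most $e^b$ values, where $2\le\sqrt b\le r/8$. Then*

$$\max\{I(v;\Pi\mid A),\,I(v;\Pi\mid Y)\}\le\mathcal I:=Cq\sqrt b\,(\log n)\,e^{16t/q}.$$

*If the second phase is empty, then also $I(v;\Pi\mid A',G)\le\mathcal I$.*

*Proof.* Let $M=\lceil\sqrt b\rceil\le r/4$ and $\eta=b/M+M\log n$.

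At any time, the probability of a transcript $\pi$ given the inputs factors as $\alpha_\pi(A)\beta_\pi(Y)$. Write $\alpha_\pi(v),\beta_\pi(v)$ for the conditional means of the factors given $v$, and $\bar\alpha_\pi,\bar\beta_\pi$ for their unconditional means. Define

$$I_A=\mathbb E\log\frac{\alpha_\Pi(v)}{\bar\alpha_\Pi},\qquad I_B=\mathbb E\log\frac{\beta_\Pi(v)}{\bar\beta_\Pi},\qquad S=I_A+I_B .$$

The product $\bar\alpha\bar\beta$ is the law of the transcript on independent inputs. Let $\delta=\mathrm{KL}(\mathcal L(\Pi)\|\bar\alpha\bar\beta)\ge0$. Since $A$ and $Y$ are independent given $v$, we have $S=I(v;\Pi)+\delta$. By convexity of the divergence,

$$I_B=I(v;\Pi\mid A)+\mathbb E\,\mathrm{KL}\big(\mathcal L(\Pi\mid A)\,\|\,\alpha(A)\bar\beta\big)\ge I(v;\Pi\mid A)+\delta .$$

Likewise $I_A\ge I(v;\Pi\mid Y)+\delta$. During the first phase, the same holds with $(A',G)$ in place of $Y$. It therefore suffices to prove $S\le\mathcal I$.

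*First phase.* Data processing and Lemma 6 give $\delta\le I(A;A',G)\le C\log n$. For the input $(A,A')$, the coefficient in Lemma 5 is $(r-2M)/(n-2M)\ge1/(2q)$. Combining Lemmas 5 and 6, the value of $S$ at the end of this phase satisfies

$$S_0\le2q(b/M+CM+\eta)+C\log n\le Cq\sqrt b\log n .$$

*Second phase.* Both players' subspaces have codimension at most $a+2r$, and

$$\frac{a+2r}{n-2M}\le\frac{q+3}{2q-1}\le\vartheta:=\frac12+\frac2q .$$

Lemma 5 gives $I_A,I_B\ge(1-\vartheta)S-\eta$ at all times. Since their sum is $S$, also $I_A,I_B\le\vartheta S+\eta$.

A message leaves the listener's term unchanged. Its values of $S$ before and after, $S$ and $S'$, thus satisfy $(1-\vartheta)S'-\eta\le\vartheta S+\eta$. For $q\ge8$ this gives

$$S'\le(1+16/q)S+8\eta.$$

After $t$ messages, $S\le e^{16t/q}(S_0+q\eta/2)\le\mathcal I$. ∎

## 9 Escaping the Whole Chain

We now show that the tree effectively withholds each key until the preceding block has received $t$ messages.

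**Lemma 8.** *Give Alice $(A_j)_{j\le N}$ and give Bob the tree. Consider a deterministic protocol with $Nt$ alternating messages and at most $e^b$ transcripts, where $2\le\sqrt b\le r/8$. The probability that Alice outputs a point within $1/4$ of $\pm v_N$ is at most*

$$2N\eta+\frac{\mathcal I+1}{cn},\qquad\text{where }\ \eta=\frac{4(2\mathcal I+1)}{\log K}+\frac{\sqrt b}{K^{1/4}} .$$

*Proof.* For $0\le j\le N$, define an experiment $\mathsf E_j$ as follows. Only the first $j$ nodes of the hidden path below the root receive their labels $\xi_1,\dots,\xi_j$ from $\mathcal D$. All other nonroot labels are drawn by the rule for decoys. Thus $\mathsf E_N$ is the true experiment.

In $\mathsf E_j$, a transcript $\pi$ has conditional probability $\alpha_\pi\beta^j_\pi$ given $\mathcal D$. Here $\alpha_\pi$ depends on Alice's input and $\beta_\pi^j$ depends on $\mathcal H_j$. Moreover, $\beta^{j-1}_\pi=\int\beta^j_\pi\,d\mu_j$.

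Let $\Pi_j$ denote the first $jt$ messages. Let $\delta_j$ be the total variation distance between the laws of $(\mathcal D,\Pi_j)$ under $\mathsf E_{j-1}$ and $\mathsf E_j$, and put $\delta_0=0$. We prove that $\delta_j\le\delta_{j-1}+\eta$.

*Adjacent experiments.* Under $\mathsf E_{j-1}$, the density of $\xi_j$ given $(\mathcal H_{j-1},\Pi_j=\pi)$ with respect to $\mu_j$ is

$$g=\frac{\mathbb E[\alpha_\pi\mid\mathcal H_j]}{\mathbb E[\alpha_\pi\mid\mathcal H_{j-1}]}.$$

Under the same conditioning, the label of the $j$th node of the path has law $\tilde\mu=(\beta^j_\pi/\beta^{j-1}_\pi)\mu_j$.

That node is a uniform choice among $K$ siblings with conditionally independent labels, and the choice does not affect the transcript. Convexity and superadditivity give $\mathbb E\,\mathrm{KL}(\tilde\mu\|\mu_j)\le b/K$. We split according to whether $g>K^{1/4}$ and apply Pinsker's inequality:

$$\delta_j=\mathbb E_{\mathsf E_{j-1}}\Big(1-\frac{\beta^j_{\Pi_j}}{\beta^{j-1}_{\Pi_j}}\Big)_+\le\mathbb P_{\mathsf E_{j-1}}(g>K^{1/4})+K^{1/4}\sqrt{b/K}.\tag{9}$$

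*An experiment with a late key.* Let $\mathsf E_1'=\mathsf E_0$. For $j\ge2$, define $\mathsf E'_j$ by changing how Bob draws his next message $w$ after a transcript $\pi$.

- Among the first $(j-1)t$ messages, he uses the probabilities $\beta^{j-2}_{\pi w}/\beta^{j-2}_\pi$.
- Among the next $t$ messages, he uses $\beta^{j-1}_{\pi w}/\beta^{j-1}_\pi$.

He sends a fixed message if a denominator vanishes. The last $t$ transition kernels are those of $\mathsf E_{j-1}$. Hence the laws of $(\mathcal D,\Pi_j)$ under $\mathsf E_j'$ and $\mathsf E_{j-1}$ are within $\delta_{j-1}$.

Conditionally on all blocks except $j$, the experiment $\mathsf E'_j$ is a protocol covered by Lemma 7, because $\mathcal H_{j-2}$ does not contain $P_j$. For $j=1$ its first phase is empty. Independence of the blocks gives

$$I(v_j;\Pi_j\mid\mathcal H_{j-1})\le\mathcal I.$$

For $j<N$, condition instead on all blocks except $j+1$. We obtain a protocol with an empty second phase. Given $(A'_{j+1},G_{j+1})$, the variables $P_{j+1}\to v_{j+1}\to\Pi_j$ form a Markov chain. Lemma 7 and independence of the blocks give

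$$I(P_{j+1};\Pi_j\mid\mathcal H_{j-1},v_j)\le\mathcal I.$$

In $\mathsf E'_j$, Bob's factor depends only on $\mathcal H_{j-1}$, so the posterior density of $\xi_j$ is the same function $g$. The two bounds above give $\mathbb E\log g\le2\mathcal I$. The negative part of $\log g$ has mean at most one. By Markov's inequality,

$$\mathbb P_{\mathsf E'_j}(g>K^{1/4})\le\frac{4(2\mathcal I+1)}{\log K}.$$

Transferring this bound to $\mathsf E_{j-1}$ costs $\delta_{j-1}$. With (9), we obtain $\delta_j\le\delta_{j-1}+\eta$.

*The final output.* The laws of $(\mathcal D,\Pi_N)$ under $\mathsf E_N$ and $\mathsf E_N'$ are within $\delta_N+\delta_{N-1}\le2N\eta$.

In $\mathsf E_N'$, condition on $A_N$ and on all other blocks. Then $v_N$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. A fixed point is within $1/4$ of $\pm v_N$ with probability at most $e^{-cn}$. By Lemma 7, the transcript has conditional mutual information at most $\mathcal I$ with $v_N$. Fano's inequality bounds Alice's success probability by $(\mathcal I+1)/(cn)$. ∎

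### 9.1 Proof of Theorem 1

Let $R=d^2/B$, so that $\Lambda^C\le R\le d$. Take $q,N$ from Lemma 1 and set

$$r=2\Big\lfloor\frac d{4Nq}\Big\rfloor,\qquad t=\Big\lfloor\frac{q\log R}{100}\Big\rfloor,\qquad b=Ntm^3B\le\Lambda^3B .$$

Then $N(n+k)\le d$ and $n\ge d/(4N)$. Hence $\sqrt b\le4\Lambda^{5/2}nR^{-1/2}$. Also $e^{16t/q}\le R^{0.16}$. If the exponent $C$ in the theorem is large enough, we get

$$2\le\sqrt b\le r/8,\qquad \mathcal I+1\le nR^{-1/4},\qquad \log K\ge cn/N\ge\sqrt d .$$

The bound in Lemma 8 is then $O(N^2R^{-1/4}+Nd\,e^{-\sqrt d/4})$, which is below $1/10$. The failure probability in Lemma 3 is also below $1/10$.

Suppose a successful protocol has $2\lceil T/h\rceil\le Nt$. By Lemmas 1, 3 and 4, Alice outputs a point within $1/4$ of $\pm v_N$ with probability at least $\frac23\cdot\frac9{10}$. Fix the shared random string so that this remains true, and pad the protocol to $Nt$ messages. This contradicts Lemma 8. Therefore

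$$T\ge h(Nt/2-1)\ge c\,h\,\mathcal N\sqrt\kappa\log R.\qquad∎$$

## 10 Messages Larger than a Hessian

In pointer chasing, Alice and Bob hold maps $g_A,g_B:[K]\to[K]$. Set $p_0=1$. Let $p_j=g_A(p_{j-1})$ for odd $j$ and $p_j=g_B(p_{j-1})$ for even $j$. We use the following result [16, Corollary 1.3]: a randomized protocol with $N-1$ messages, Alice speaking first, that computes $p_N\bmod2$ with error at most $1/3$ must send $\Omega(K/N)$ bits.

### 10.1 Proof of Theorem 2

Take $N$ from Lemma 1, and let $n=\lfloor d/N\rfloor$ and $K=\lfloor e^{c_2n/N}\rfloor$. For each $j\le N$, fix unit vectors $c_u\in\mathbb R^n$, indexed by $u\in[K]^j$, at pairwise distance at least one. Random vectors have this property with positive probability.

View $u$ as a proposed sequence $(p_1,\dots,p_j)$. Let $u^+$ be its extension by the next pointer. Let $\mathrm{rej}(u)\in\{0,1,2\}$ count the players whose maps contradict $u$.

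Fix a smooth $\zeta:\mathbb R\to[0,6]$ with compactly supported derivative, $0\le\zeta'\le1$, and $\zeta(s)=s+3$ on $[-2,2]$. Write $\psi_u(x)=\psi(\|x-c_u\|^2)$, with $\psi_\emptyset\equiv1$. Define

$$F=\sum_{j=1}^N\Big[\frac{\|x_j\|^2}2-\sum_{|u|=j-1}\psi_u(x_{j-1})\,\zeta(\langle c_{u^+},x_j\rangle)+6\sum_{|u|=j}\mathrm{rej}(u)\,\psi_u(x_j)\Big].$$

Give the first two terms of the $j$th bracket to the owner of step $j$, and give each player its own rejections. The argument of Lemma 4 shows that the resulting pair is regular, with $F(0)-\inf F\le6N$.

We claim that every solution has $\|x_j-c\|\le1/8$, where $c=c_{(p_1,\dots,p_j)}$. Assume this for the preceding block. Up to a constant, the objective in $x=x_j$ is

$$\frac{\|x\|^2}2-\zeta(\langle c,x\rangle)-w\,\psi(\|x-c\|^2)+\sum_{c_u\ne c}w_u\psi_u(x),$$

with $w,w_u\ge0$, because every false sequence is rejected by some player. There are three cases.

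- If $\|x\|>2$, the gradient has norm greater than one, which is impossible.
- If $\|x-c_u\|\le1/4$ for a false $u$, the gradient is $x-c-\lambda(x-c_u)$ for some $\lambda\ge0$. Since $\|x-c\|\ge3/4$ and $\epsilon_0\le1/8$, we need $\lambda\ge5/2$. The curvature orthogonal to $x-c_u$ is then $1-\lambda\le-3/2$, which is also impossible.
- Otherwise the gradient is $(1+\lambda)(x-c)$ for some $\lambda\ge0$. Hence $\|x-c\|\le1/8$.

This proves the claim. By Lemma 1, Alice can decode $p_N$ and announce its parity in one more message.

If $2\lceil T/h\rceil+1\le N-1$, the pointer-chasing bound requires $Nm^3B\ge cK/N$. This fails, since $\log K\ge cd/\Lambda^2$, while $\log B\le d/\Lambda^C$ and $d\ge\Lambda^C$. Hence $T\ge hN/4$. ∎

## 11 Matching Protocols

We prove Theorem 3. Rescale so that $\gamma=L_2=\epsilon=1$, $L_1=\kappa$ and $\Delta=\mathcal N$. Fix a breadth-first spanning tree. A broadcast or a sum along it takes at most $D$ rounds.

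### 11.1 The Outer Iteration

All nodes keep a common point $x$, initially zero. Each node rounds the entries of its gradient and Hessian at $x$ to multiples of $10^{-4}/(d\Lambda)$. The averages $g,H$ of the rounded quantities are within $10^{-4}$ of $\nabla f(x)$ and $\nabla^2f(x)$. The root then proceeds as follows.

1. It searches for a unit vector $w$ with $w^\top Hw\le-1/4$. The search must succeed whenever $\lambda_{\min}(H)\le-1/2$. If it finds one, it takes the step $\pm w/2$, choosing the sign that makes the inner product with $g$ nonpositive.
2. Otherwise $H\succeq-I/2$, and it finds $s$ with $\|(H+I)s+g\|\le10^{-4}$. If $\|s\|\le1/4$, it stops with output $x+s$. If not, it takes the step $s/(4\|s\|)$.

Steps and outputs are rounded to the same grid and broadcast.

Each step $s'$ has length at most $1/2$ and satisfies $g^\top s'+\frac12s'^\top Hs'\le-1/32+10^{-4}$. In case 1 this is immediate. In case 2, write $s'=\lambda s$ with $\lambda<1$. Up to the residual, the left side equals

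$$-(\lambda-\lambda^2/2)\,s^\top(H+I)s-\|s'\|^2/2\le-1/32.$$

The cubic Taylor error is at most $1/48$. On the sublevel set $\{f\le f(0)\}$ we have $\|\nabla f\|\le\sqrt{2\kappa\mathcal N}\le\Lambda$, so rounding a step changes $f$ by at most $2\cdot10^{-4}$. Each step therefore decreases $f$ by at least $1/200$, and there are $O(\mathcal N)$ iterations.

At termination, the gradient norm is at most $1/4+1/32+10^{-3}<1$. The smallest Hessian eigenvalue is at least $-3/4-10^{-3}>-1$. So the common output satisfies Definition 1 with $\rho=0$.

In grid units, the Hessian entries and the entries of the summed gradient are integers of size $\mathrm{poly}(d\Lambda)$. Individual gradients may be larger. We add them modulo an integer exceeding twice the bound on their sum, which recovers the sum exactly.

### 11.2 Implementing an Iteration

For part (b), the root receives $g$ and $H$ through messages of $O(d^2\log(d\Lambda))\le B$ bits. Each iteration takes $O(D)$ rounds.

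For part (a), let $p=\lfloor B/(d\Lambda^4)\rfloor$, so that $\Lambda\le p\le d$. At each iteration, draw a fresh shared random sign matrix $\Omega\in\{\pm1\}^{d\times p}$. Put

$$t=\big\lceil C'\sqrt\kappa\log(\Lambda d/p)\big\rceil=O\big(\sqrt\kappa\log(d^2/B)\big)$$

for a large universal $C'$. Through repeated broadcasts and sums, the root computes $H^j[g,\Omega]$ for $j\le t+1$ in exact integer arithmetic. Each entry has $O(t\log(d\Lambda))=O(\Lambda^2)$ bits. Every message thus fits in $B$ bits, and the iteration takes $O(Dt)$ rounds.

For step 2, the matrix $H+I$ has condition number $O(\kappa)$, and $\|g\|\le\Lambda+1$. Chebyshev approximation gives the required residual within the degree-$t$ Krylov space of $g$.

For step 1, the root minimizes the Rayleigh quotient over the degree-$t$ Krylov space of $\Omega$. Suppose a unit eigenvector $e$ has eigenvalue $\lambda\le-1/2$. By the Paley–Zygmund and Chernoff inequalities, $\|\Omega^\top e\|^2\ge cp$ with probability $1-e^{-cp}$. Also $\|\Omega\|\le C\sqrt d$ with probability $1-e^{-d}$. The unit vector $u$ in the direction $\Omega\Omega^\top e$ then satisfies $\langle u,e\rangle^2\ge cp/d$.

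Let $\mathcal C$ be the degree-$t$ Chebyshev polynomial rescaled to the interval $[-3/8,\kappa+1]$. It is bounded by one there, and $|\mathcal C(\lambda)|\ge\frac12e^{ct/\sqrt\kappa}$. The vector $w=\mathcal C(H)u$ lies in the Krylov space, and for large $C'$,

$$w^\top(H+I/4)\,w\le\kappa+2-\frac{cp}{d}\,e^{2ct/\sqrt\kappa}<0 .$$

So the search succeeds. Over $O(\mathcal N)$ iterations, the total failure probability is $O(\mathcal Ne^{-c\Lambda})<1/3$. This proves Theorem 3. Corollary 1 follows from Theorems 1–3. ∎
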